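\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{example}{{\sc Example}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{\bf A Short Proof of the Price of Anarchy Theorem for Production and Management in Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A member of a hierarchy can spend time on her own work or on helping those below her, and her choice depends on how output is shared. Nath and Narayanaswamy model this as a game with communication noise $\beta$. Their main theorem states that, on a balanced tree, suitable reward shares give price of anarchy $1$ when $\beta\le1$, and an explicit bound when $\beta>1$.

We give a short proof that treats both ranges together. By convexity, some optimum has every agent either only producing or only managing. Pay each manager a share of the output of one nearest producer below her. The inequality $y\le e^{y-1}$ then shows that this optimum is the unique equilibrium, on any finite tree. For $\beta\le1$ the shares respect the cap that the original proof imposes to secure uniqueness. For $\beta>1$ we obtain the stated bound for every degree at least two, with shares at most $3/2$ times the cap. We also show that this bound is false for degree one, and false in general if the cap is enforced.
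\end{abstract}

\noindent{\bf Keywords:} Hierarchies; Network games; Reward sharing; Nash equilibrium; Price of anarchy.

\section{Introduction}

An organization needs some of its members to produce and others to explain the work. Since explaining yields no output of its own, a self-interested member does it only in return for part of what others produce. The organization must therefore choose these parts so that individual decisions add up to a large total output.

\citet{NN}, henceforth NN, study this problem in their \emph{exponential productivity} (EP) model. They measure performance by the \emph{price of anarchy} (PoA), the ratio of optimal to equilibrium output. Their main result on reward design, Theorem~4 of their paper, concerns the balanced $d$-ary tree of depth $D$. It asserts that the shares can be chosen so that the equilibrium is unique and
\begin{equation}\label{eq:claim}
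\PoA=1\quad\text{if }0\le\beta\le1,
\qquad\qquad
\PoA\le d^D/t_D\quad\text{if }\beta>1,
\end{equation}
where $t_D$ is given by the recursion \eqref{eq:t} below. Their argument derives equilibrium equations from the KKT conditions and obtains uniqueness from a contraction estimate. It then tunes the shares in these nonlinear equations level by level, separately for the two ranges of $\beta$.

We start from the optimum instead. It can be taken to use only the efforts $0$ and $1$, and either effort is enforced by the sign of a single derivative. There are then no equilibrium equations to solve, and uniqueness needs no separate argument.

\subsection{Overview of the Results}

We work in the EP model with no attenuation due to team size, which is the setting of \eqref{eq:claim}. Theorem~\ref{thm:one} shows that on every finite tree, and for every $\beta$, some reward sharing scheme has a unique equilibrium with $\PoA=1$. Theorem~\ref{thm:poa} deduces \eqref{eq:claim}, with $d\ge2$ in the second clause.

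Two points about that clause need stating. First, it is false for $d=1$, where its right side is smaller than $1$. Second, neither the model nor the printed theorem limits the size of the shares, but the proof in NN keeps each agent's total share below a cap in order to guarantee uniqueness. We respect this cap when $\beta\le1$ or $D=1$. Otherwise we exceed it by a factor of at most $3/2$, and the equilibrium is still unique. We do not prove the second clause with the cap enforced, because that statement is false, already for $d=3$ and $D=2$. Theorem~\ref{thm:cap} shows this and gives a corrected bound within the cap. Its proof, which is not needed for \eqref{eq:claim}, is in the Appendix. We do not consider the results of NN on networks other than trees.

\section{The Hierarchical Model}

The agents are the nodes of a finite rooted tree. Let $T_i$ be the subtree rooted at $i$ and $P_i$ the set of ancestors of $i$. A node is not its own ancestor or descendant. Agent $i$ picks a production effort $x_i\in[0,1]$ and spends $1-x_i$ on communication. Given $\beta,b\ge0$, her productivity and payoff are
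\[
p_i=\prod_{k\in P_i}e^{-\beta x_k},
\qquad
u_i=p_i f(x_i)+\sum_{j\in T_i\setminus\{i\}}h_{ij}\,p_jx_j,
\qquad
f(x)=x-\frac{x^2}{2}-b\,\frac{(1-x)^2}{2}.
\]
The numbers $h_{ij}\ge0$ form the \emph{reward sharing scheme}. The \emph{social output} is $SO(\mathbf x)=\sum_i p_ix_i$. By an equilibrium we mean a pure Nash equilibrium. For a scheme with a unique equilibrium $\mathbf x^*$, we put $\PoA=\max_{\mathbf x}SO(\mathbf x)/SO(\mathbf x^*)$.

If $\beta=0$, then under every scheme the profile $(1,\dots,1)$ is the unique equilibrium, and it is optimal. So assume $\beta>0$ from now on, and write
\[
\kappa=\frac{1+b}{\beta^2},\qquad h_{\max}=\max_i\sum_{j\in T_i\setminus\{i\}}h_{ij}.
\]
We call a scheme \emph{capped} if $h_{\max}\le\kappa$. This is the cap used by NN.

\subsection{Best Responses}

For a descendant $j$ of $i$, let $(i,j)$ be the set of nodes strictly between them. Define the \emph{stake} of agent $i$ by
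\[
a_i=\frac1\kappa\sum_{j\in T_i\setminus\{i\}}h_{ij}\,x_j\prod_{k\in(i,j)}e^{-\beta x_k}.
\]
Then $u_i=p_i\bigl(f(x_i)+\kappa a_ie^{-\beta x_i}\bigr)$, and neither $p_i$ nor $a_i$ involves $x_i$. Since $f'(x)=\kappa\beta^2(1-x)$,
\begin{equation}\label{eq:der}
\frac{\partial u_i}{\partial x_i}=\kappa\beta p_i\,g_{a_i}(x_i),
\qquad\text{where}\quad g_a(x)=\beta(1-x)-ae^{-\beta x}.
\end{equation}
As $p_i>0$, the best responses of $i$ depend only on $a_i$, and hence only on the efforts of her descendants. Induction from the leaves upward gives the following principle.
\begin{quote}
$(*)$ Suppose that, for each $i$, the effort $z_i$ is the only best response when the descendants of $i$ follow the profile $\mathbf z$. Then $\mathbf z$ is the unique equilibrium.
\end{quote}

\section{Implementing the Optimal Output}

NN ask whether every hierarchy admits a scheme with $\PoA=1$. The answer is yes, and for $\beta\le1$ the scheme can be taken to be capped.

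\begin{theorem}[Optimal Output in Equilibrium]\label{thm:one}
For every finite rooted tree and all $\beta>0$ and $b\ge0$, there is a scheme with $h_{\max}\le e^{\beta-1}\kappa$ whose equilibrium is unique and maximizes the social output.
\end{theorem}

\begin{proof}
As a function of one coordinate $x_i$, the social output has the form $c+p_ix_i+c'e^{-\beta x_i}$ with $c'\ge0$, so it is convex. Take a maximizer, which exists by compactness, and move its coordinates one at a time to $0$ or $1$ without lowering the output. This gives a maximizer $\mathbf z$ with all entries in $\{0,1\}$. Every leaf has $z_i=1$, because $c'=0$ for a leaf.

For each $i$ with $z_i=0$, choose a nearest descendant $j$ with $z_j=1$ and set
\[
h_{ij}=e^{\beta-1}\kappa .
\]
Set all other shares to zero. To check $(*)$, suppose that the descendants of $i$ follow $\mathbf z$.

If $z_i=1$, then $a_i=0$. Since $g_0>0$ on $[0,1)$, the only best response is $1$.

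If $z_i=0$, then all nodes between $i$ and $j$ have effort $0$, so $a_i=e^{\beta-1}$. With $y=\beta(1-x)$,
\[
g_{a_i}(x)=y-e^{y-1}\le0,
\]
with equality only at $y=1$. So $u_i$ is strictly decreasing in $x_i$, and the only best response is $0$.
\end{proof}

\paragraph{A Note on Attenuation}
The general EP model multiplies each factor $e^{-\beta x_k}$ of the productivity by a constant $\mu_k$. If these constants are positive, the same proof gives a unique equilibrium with $\PoA=1$. One divides $h_{ij}$ by $\mu_i\prod_{k\in(i,j)}\mu_k$, and the bound on $h_{\max}$ changes accordingly.

\subsection{The Bound for Balanced Hierarchies}

Now let every non-leaf have $d$ children, and let every leaf be at distance $D\ge1$ from the root. The \emph{height} of a node is its distance to the leaves below it.

Suppose $\beta>1$. Then $g_1'(x)=-\beta(1-e^{-\beta x})<0$ for $x>0$, and $g_1(0)>0>g_1(1)$. So $g_1$ has a single zero $\xi\in(0,1)$, where it changes sign from positive to negative. By \eqref{eq:der}, \emph{$\xi$ is the only best response to the stake $1$}. It solves $\xi=1-e^{-\beta\xi}/\beta$, and is the number called $\xi(\beta)$ by NN. Their bound is defined by
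\begin{equation}\label{eq:t}
\phi(r)=\max\Bigl\{\frac{1+\ln(r\beta)}{\beta},\ r\beta+(1-r\beta)\xi\Bigr\},
\qquad t_0=1,\quad t_k=\phi(d\,t_{k-1}).
\end{equation}

\begin{theorem}[Price of Anarchy]\label{thm:poa}
Consider the balanced $d$-ary hierarchy of depth $D$, with any $b\ge0$.
\begin{enumerate}
\item[(i)] If $\beta\le1$ and $d\ge1$, some capped scheme has a unique equilibrium and $\PoA=1$.
\item[(ii)] If $\beta>1$ and $d\ge2$, some scheme has a unique equilibrium and $\PoA\le d^D/t_D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the scheme of Theorem~\ref{thm:one}, which has $\PoA=1$. It is capped if $\beta\le1$, which gives (i). For (ii) it remains to see that $0<t_D\le d^D$.

For $r>0$ put $\psi_r(x)=x+re^{-\beta x}$. The two entries of the maximum in \eqref{eq:t} are $\min_{x\in\mathbb R}\psi_r(x)$ and $\psi_r(\xi)$. Hence $\phi(r)=\psi_r(\xi)$, which is positive and increasing in $r$. By convexity and $e^{-\beta}<1/2$,
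\begin{equation}\label{eq:psi}
\psi_r(x)\le\max\{r,\ 1+re^{-\beta}\}=r\qquad\text{for } r\ge2,\ x\in[0,1].
\end{equation}
By induction, $0<t_k\le\psi_{d^k}(\xi)\le d^k$ for all $k\ge1$.
\end{proof}

This completes the proof of \eqref{eq:claim}. The case $d=1$ has to be excluded from (ii). There $t_1=\xi+\beta(1-\xi)>1=t_0$, so $t_D>1$ because $\phi$ is increasing, and the bound would say that $\PoA<1$.

\subsection{The Size of the Reward Shares}

The shares in Theorem~\ref{thm:one} are large when $\beta$ is large. The bound $d^D/t_D$ does not need large shares.

\begin{corollary}[Moderate Shares]\label{cor:moderate}
Let $\beta>1$ and $d\ge2$. The optimal social output is $d^D$. The scheme in Theorem~\ref{thm:poa}(ii) can be chosen with $h_{\max}\le\frac32\kappa$, and it can be chosen capped if $D=1$.
\end{corollary}

\begin{proof}
Let $V_i=\sum_{j\in T_i}p_jx_j/p_i$. This equals $SO$ at the root and $x_i$ at a leaf, and
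\begin{equation}\label{eq:V}
V_i=x_i+e^{-\beta x_i}\sum_{j\text{ child of }i}V_j .
\end{equation}
By \eqref{eq:psi} and induction, $V_i\le d^k$ at height $k$. Equality holds when the leaves play $1$ and all others play $0$, so the optimum is $d^D$.

Let $\mathbf z$ be $1$ on the leaves and $\xi$ elsewhere. By \eqref{eq:V}, $SO(\mathbf z)=t_D$. Give each non-leaf $i$ the single share $h_{ij}=\kappa/z_j$, where $j$ is one of her children. Her stake at $\mathbf z$ is $1$, so $\mathbf z$ is the unique equilibrium by $(*)$, and $\PoA=d^D/t_D$. This scheme has $h_{\max}=\kappa$ if $D=1$, and $h_{\max}=\kappa/\xi$ otherwise.

If $\beta\ge7/5$, then $g_1(2/3)\ge7/15-e^{-14/15}>0$, so $1/\xi<3/2$. If $\beta<7/5$, the scheme of Theorem~\ref{thm:one} has $h_{\max}\le e^{2/5}\kappa<\frac32\kappa$.
\end{proof}

The factor $3/2$ cannot be replaced by $1$. To state this, write $q=e^{-\beta\xi}=\beta(1-\xi)\in(0,1)$.

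\begin{theorem}[Capped Schemes]\label{thm:cap}
Consider the balanced $d$-ary hierarchy of depth $D$, with $\beta>1$ and $d\ge2$. Every capped scheme has a unique equilibrium, and the following hold.
\begin{enumerate}
\item[(i)] If $D\ge2$ and $d\beta(1-e^{-q})>1$, then every capped scheme has $\PoA>d^D/t_D$.
\item[(ii)] For every $D\ge1$, some capped scheme has $\PoA\le(1-q/d)^{-(D-1)}\,d^D/t_D$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. Part (i) covers all capped schemes, including those that treat agents on the same level differently.

\begin{example}[Failure under the Cap]
Let $\beta=\frac12+\ln2>1$. Then $\xi=(\ln2)/\beta$ and $q=\frac12$, so $1-e^{-q}>\frac13$. For all $d\ge3$ and $D\ge2$, no capped scheme meets the bound $d^D/t_D$.
\end{example}

The conflict with the argument of NN arises in Case~2 of their Appendix~B. There an effort $x_{D-1}\ge\xi$ is replaced by $\xi$ in order to bound $d\phi(d)\beta+(1-d\phi(d)\beta)\,x_{D-1}$ from below. The coefficient of $x_{D-1}$ is negative, so the replacement gives an upper bound instead.

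\section{Related Work}

The closest work is \citet{NN}, and we know of no argument for \eqref{eq:claim} other than theirs. The model, the cap, and the quantities $\xi$, $\phi$ and $t_D$ are due to them. So are several ideas that we reuse. They prove existence of an equilibrium by induction from the leaves, use the convexity of $\psi_r$ in a lower bound, and concentrate an agent's shares on one level. They also remark that large shares move a flat hierarchy towards its optimum. What we add is the rounding of the optimum, a standard step for functions convex in each variable, combined with the single share $e^{\beta-1}\kappa$ in a nearest producer. The price of anarchy as a measure goes back to \citet{KP}.

The principle $(*)$ is familiar in acyclic settings. \citet{BKS} obtain uniqueness of equilibrium and convergence of best responses for public goods games on a class of networks that includes the directed acyclic ones. \citet{KK} compute equilibrium efforts on referral trees by a recursion from the leaves, with different payoffs. Securing a unique equilibrium by ordering the agents, and paying each enough given the behavior of the earlier ones, is a known device in contract theory; see \citet{Winter}. Our proofs do not depend on any of these results.

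\section{Summary and Open Questions}

Convexity and the inequality $y\le e^{y-1}$ suffice to implement the optimal output of the EP model on any finite tree. The threshold $\beta=1$ is the point at which the share $e^{\beta-1}\kappa$ crosses the cap $\kappa$. Above it, and for $d\ge2$, the bound of NN holds with shares at most $\frac32\kappa$, but can fail within the cap. We have not determined the best constant in place of $3/2$, nor the least PoA of a capped scheme when $\beta>1$ and $D\ge2$.

\begin{thebibliography}{9}

\bibitem[Bayer et~al.(2021)]{BKS}
P.~Bayer, G.~Kozics, and N.~G. Sz\H{o}ke.
Best-response dynamics in directed network games.
arXiv:2101.03863, 2021.

\bibitem[Kandhway and Kotnis(2016)]{KK}
K.~Kandhway and B.~Kotnis.
Game theoretic analysis of tree based referrals for crowd sensing social systems with passive rewards.
arXiv:1601.07505, 2016.

\bibitem[Koutsoupias and Papadimitriou(1999)]{KP}
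E.~Koutsoupias and C.~Papadimitriou.
Worst-case equilibria.
In \emph{Proceedings of STACS}, pages 404--413, 1999.

\bibitem[Nath and Narayanaswamy(2013)]{NN}
S.~Nath and B.~Narayanaswamy.
Game theoretic analysis of production-management effort distribution in organizational networks.
arXiv:1302.3045, first posted 2013.

\bibitem[Winter(2004)]{Winter}
E.~Winter.
Incentives and discrimination.
\emph{American Economic Review}, 94(3):764--773, 2004.

\end{thebibliography}

\appendix

\section{Proofs for Capped Schemes}\label{app}

We first describe the equilibria of an arbitrary scheme. For the model considered here, the next lemma also recovers the existence and uniqueness results of NN (their Theorems~1 and~2).

\begin{lemma}[Existence and Uniqueness]\label{lem:eq}
On any finite rooted tree, every scheme has an equilibrium, and every equilibrium satisfies $x_i=\max\{0,\,1-a_ie^{-\beta x_i}/\beta\}$ for all $i$. If the scheme is capped, the equilibrium is unique.\footnote{This includes the boundary case $h_{\max}=\kappa$. It does not conflict with the example in Theorem~3 of NN, where the shares of the root add up to $2\kappa$.} If moreover $\beta>1$, then $x_i\ge\xi$ for all $i$, with equality only when $a_i=1$.
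\end{lemma}

\begin{proof}
Best responses exist by compactness, and choosing them from the leaves upward gives an equilibrium. Since $g_a(1)\le0$, a best response $x$ to the stake $a$ has either $g_a(x)=0$, or $x=0$ and $g_a(0)\le0$. This is the stated formula.

Under a capped scheme every stake lies in $[0,1]$. For such a stake $a$, we have $g_a'(x)=-\beta(1-ae^{-\beta x})<0$ for $x>0$. So each payoff is strictly concave in the agent's own effort, best responses are unique, and $(*)$ applies.

Finally, let $\beta>1$. Then $g_a\ge g_1>0$ on $[0,\xi)$, so the best response is at least $\xi$. If $a<1$, then also $g_a(\xi)>0$, so it exceeds $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Uniqueness follows from Lemma~\ref{lem:eq}, and the optimal output is $d^D$ by Corollary~\ref{cor:moderate}. We use the identities
\[
1-\xi=q/\beta,\qquad e^{-\beta}=qe^{-q},\qquad t_k=\psi_{dt_{k-1}}(\xi)=\xi+dq\,t_{k-1}.
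\]

(i) For $r\ge d$, the hypothesis gives
\[
\psi_r(\xi)-\psi_r(1)=q\bigl(r(1-e^{-q})-1/\beta\bigr)>0 .
\]
By convexity, $\xi$ is then the only maximizer of $\psi_r$ on $[\xi,1]$. Also $\psi_r(\xi)>\psi_r(1)>1$, so $t_k\ge1$ for all $k$ by induction.

Let $\mathbf x$ be the equilibrium of a capped scheme. By Lemma~\ref{lem:eq}, all efforts lie in $[\xi,1]$. By \eqref{eq:V} and induction, a node $i$ of height $k\ge1$ satisfies
\[
V_i\le\psi_{dt_{k-1}}(x_i)\le\psi_{dt_{k-1}}(\xi)=t_k,
\]
and $V_i=t_k$ only if every non-leaf of $T_i$ plays $\xi$.

Suppose that $SO(\mathbf x)=t_D$, so that every non-leaf plays $\xi$. Let $i$ be a node of height $2$. In the sum defining $a_i$, the number $h_{ij}/\kappa$ is multiplied by $\xi$ if $j$ is a child, and by at most $q$ if $j$ is a grandchild. The cap gives $a_i\le\max\{\xi,q\}<1$. Hence $x_i>\xi$ by Lemma~\ref{lem:eq}, a contradiction. Therefore $SO(\mathbf x)<t_D$.

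\medskip
(ii) Mark one child of each non-leaf. Let $\mathbf z$ be $1$ on the marked nodes and the leaves, and $\xi$ on all other nodes, including the root. Give each node with $z_i=\xi$ the share $\kappa$ of her marked child, and set all other shares to zero. This scheme is capped. At $\mathbf z$ the stake is $1$ where $z_i=\xi$ and $0$ where $z_i=1$, so $\mathbf z$ is the equilibrium by $(*)$.

At $\mathbf z$, all nodes of height $k\ge1$ have the same sum $R_k$ of the values $V_j$ of their children. Indeed, $R_1=d$. Given $R_k$, an unmarked and a marked node of height $k$ have the values
\[
s_k=\xi+qR_k
\qquad\text{and}\qquad
w_k=1+e^{-q}qR_k\ge(1-q)s_k,
\]
respectively, and so $R_{k+1}=(d-1)s_k+w_k\ge(d-q)s_k$.

Put $\rho=1-q/d\in(0,1)$. We have $s_1=t_1$. If $s_k\ge\rho^{k-1}t_k$, then
\[
s_{k+1}\ge\xi+\rho\,dq\,s_k\ge\rho^{k}(\xi+dq\,t_k)=\rho^kt_{k+1}.
\]
Thus $SO(\mathbf z)=s_D\ge\rho^{D-1}t_D$, as required.
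\end{proof}

\end{document}
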